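\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\lVert #1\rVert_2}
\newcommand{\LT}[1]{\lVert #1\rVert_T}

\title{Gaussian Mean Estimation Under Heterogeneous Corruption:\\ The Minimax Rate in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian mean estimation when each sample is replaced by an adaptively chosen outlier with its own known probability.
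For identity covariance and Euclidean loss, Chaudhuri, Li and Courtade located the minimax squared error within a factor of $\sqrt d$.
We determine it up to universal constants for every known covariance, every norm and every confidence level, under a weaker condition on the corruption rates.
The answer is a majorizing measure integral whose integrand is determined by the corruption rates. It has a closed form for anisotropic Gaussians and for all $\ell_p$ norms.
In general the optimal estimator needs different corruption thresholds for different directions. Thresholded and reweighted Tukey medians, and indeed all equivariant estimators, can lose a factor of $\sqrt d$.
\end{abstract}

\section{Introduction}

A dataset pooled from several sources usually contains a few reliable samples and many less reliable ones.
Chaudhuri, Li and Courtade \cite{CLC} introduced the following version of Huber's model \cite{Huber} to study how such samples should be combined.

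\begin{definition}[$\bl$-contamination \cite{CLC}]\label{def:model}
Fix $\bl\in[0,1]^n$. Draw $X_1,\dots,X_n$ i.i.d.\ from $P$ and, independently, draw independent flags $B_i\sim\mathsf{Bern}(\lambda_i)$.
A dataset $\bm Z$ is a \emph{$\bl$-contaminated sample from $P$} if $Z_i=X_i$ whenever $B_i=0$.
An adversary draws the remaining entries from an arbitrary conditional distribution given all the $X_i$ and $B_i$.
\end{definition}

We order the samples so that $\lambda_1\le\dots\le\lambda_n$. Put $N(t)=|\{i:\lambda_i\le t\}|$ and
\begin{equation}\label{eq:f}
f(\bl,k)=\min_{t\in[0,1]}\Big(\frac{k}{N(t)}+t^2\Big)=\min_{1\le m\le n}\Big(\frac km+\lambda_m^2\Big).
\end{equation}
The main Gaussian theorem of \cite{CLC} concerns $P=\cN(\mu,I_d)$ and constant confidence. If $f(\bl,d)$ is below a small constant, it places the minimax squared Euclidean error between constant multiples of $f(\bl,d)/\sqrt d$ and $f(\bl,d)$.
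The upper bound comes from discarding every sample whose rate exceeds one threshold.

In that setting all directions matter equally. With another covariance or another norm they do not, and the trade-off changes.
A handful of important directions can be estimated from the cleanest samples alone, while a large collection of directions needs more samples and must tolerate more corruption.
The corruption rates therefore interact with the geometry of the loss at many scales. This paper characterizes that interaction.

\subsection{Our results}

Let $T=-T\ne\{0\}$ be a nonempty compact subset of $\R^d$ with Euclidean diameter $\Delta$, and let $\LT{x}=\sup_{v\in T}\ip vx$.
By whitening, estimating the mean of $\cN(\mu,\Sigma)$, with $\Sigma\succ0$ known, in a norm with dual unit ball $\Ball_*$ is the same as estimating the mean of $\cN(\mu,I_d)$ in $\LT\cdot$ with $T=\Sigma^{1/2}\Ball_*$.
We work in whitened coordinates throughout.

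\begin{definition}[Minimax PAC rate]
$L(\bl,T,\delta)$ is the infimum of the numbers $r^2$ for which some Borel map $M$ satisfies $\Pr[\LT{M(\bm Z)-\mu}>r]\le\delta$ for every $\mu\in\R^d$ and every $\bl$-contaminated sample $\bm Z$ from $\cN(\mu,I_d)$.
\end{definition}

The quantity studied in \cite{CLC} is the case where $T$ is the Euclidean unit ball and $\delta=1/5$.
We write $f(k)=f(\bl,k)$ and $\psi=\sqrt f$, using the last expression in \eqref{eq:f} at $k=0$ and setting $\psi(\infty)=\infty$.
The closed Euclidean ball is $\Ball(v,r)$. The constants $c,C$ and those implied by $\lesssim$ and $\simeq$ are universal.

\paragraph{General norms:}
Our characterization uses the functional
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\bl,T)=\inf_{\pi}\ \sup_{v\in T}\int_0^{\Delta}\psi\Big(\log\frac1{\pi(\Ball(v,r))}\Big)\,dr,
\end{equation}
where $\pi$ ranges over probability measures on $T$. It is finite by the volumetric covering bound.

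\begin{informal}[informal, see Theorem~\ref{thm:main}]
If enough samples have rate at most $1/4$, then
$L(\bl,T,\delta)\simeq\Gamma(\bl,T)^2+\Delta^2f(\bl,\log(1/\delta))$.
\end{informal}

\paragraph{Explicit rates:}
For Euclidean loss and a covariance with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>\sigma_{d+1}^2=0$, the rate is
\[
\sum_{j=1}^d(\sigma_j^2-\sigma_{j+1}^2)\,f\big(\bl,\,j+\log(1/\delta)\big).
\]
In the simplest case, $\Sigma=I_d$, only the term $j=d$ survives, which removes the factor $\sqrt d$ from the theorem of \cite{CLC}.
For $\Sigma=I_d$ we also give one estimator that is optimal in all symmetric norms at once, and we evaluate the rate in every $\ell_p$ norm.

\paragraph{Thresholding and reweighting:}
Per-sample reweighting of the Tukey median was suggested in \cite{CLC} as a possible improvement on thresholding.
We show that in no norm does it improve on the thresholding guarantee by more than a constant, and the same holds for every equivariant estimator.
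That guarantee can exceed the minimax rate by a factor of order $\sqrt d$, and never by more (Theorem~\ref{thm:equi}).

\paragraph{Upper bound techniques}
We decompose each $v\in T$ by generic chaining and estimate each increment by a median. Every level of the chain has its own corruption threshold.

\paragraph{Lower bound techniques}
The main work is to show that the errors at different levels add up.
We build an adversary that walks down a tree of points in $T$.
At each node it translates a prefix of the samples by a data-dependent vector, chosen so that the translated noise is again exactly Gaussian and is independent of the branch taken.
Samples outside the prefix use their corruption budget to conceal the translation.
The result is one dataset that is a valid contaminated sample for two distant means.

\subsection{Related Works}

With equal corruption rates, the isotropic Euclidean rate is due to Chen, Gao and Ren \cite{CGR}.
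Minasyan and Zhivotovskiy \cite{MZ} treat anisotropic Gaussians, and Peng and Neykov \cite{PN} and Hammami \cite{Ham} obtain rates up to the breakdown point.
General norms were studied by Lugosi and Mendelson \cite{LM} and by Depersin and Lecu\'e \cite{DL}, who identified the Gaussian width as the relevant complexity.
For arbitrary unequal rates, the bounds of \cite{CLC} are the best published ones that we know of.

Several of our ingredients are borrowed.
Chaining one-dimensional robust estimators is the idea of Bartl and Mendelson \cite{BM}, who use the same sample at every level.
For $\psi(k)=\sqrt k$, \eqref{eq:Gamma} is the Fernique--Talagrand functional, and our tree comes from Talagrand's greedy partitioning argument \cite{Tal92,TalBook}.
Concealing a fixed shift behind the normalized maximum of two densities is standard \cite{CGR,CLC}.
The transport bound inside Lemma~\ref{lem:coupling} is due to Khudiakova, Maas and Pedrotti \cite{KMP}.
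Data-dependent alternatives at a single scale appear in the posterior symmetrization of \cite{PN}.
One arXiv version of \cite{Liu} also observes that an adversary who sees the trusted samples can reflect other samples about their mean.

\emph{Organization:}
Section~\ref{sec:general} establishes the general rate, and Section~\ref{sec:explicit} evaluates it.
Section~\ref{sec:equi} treats equivariant estimators, and Section~\ref{sec:disc} discusses limitations.
The longer proofs are in the appendices.

\section{Mean Estimation in General Norms}\label{sec:general}

Let $0<\delta\le1/5$ and $s=\log(1/\delta)$. The upper bound assumes
\begin{equation}\label{eq:A}
N(1/4)\ \ge\ \max\big\{\tfrac12\min(d,n),\ 144\,s\big\}.
\end{equation}
For $\delta=1/5$ this follows from $f(d)\le1/240$, and hence from the hypothesis of \cite{CLC}. Unlike that hypothesis, it allows $d$ to be arbitrarily large compared with $n$.

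\begin{theorem}[Minimax Rate in Every Norm]\label{thm:main}
For all $\bl$ and $T$ we have $\sqrt{L(\bl,T,\delta)}\gtrsim\Gamma+\Delta\psi(s)$. Under \eqref{eq:A},
\[
\sqrt{L(\bl,T,\delta)}\simeq\Gamma+\Delta\psi(s).
\]
\end{theorem}

We use the following consequences of \eqref{eq:f} freely.
The function $f$ is continuous, concave and strictly increasing, $f(k)/k$ is nonincreasing, and $k/n\le f(k)\le k+1$.
Thus $\psi$ is subadditive, and $\psi(ak)\le\sqrt a\,\psi(k)$ for $a\ge1$.
Since $f(k)\le k/i+\lambda_i^2$, we also have
\begin{equation}\label{eq:budget}
\lambda_i\ge\psi(k)/2\qquad\text{whenever } 2k/f(k)\le i\le n.
\end{equation}

\subsection{Upper Bound}

The first lemma says that $e^{2k}$ prescribed directions can be estimated to accuracy $\psi(k)$, for many values of $k$ at once. The second selects the directions.

\begin{lemma}\label{lem:dir}
Assume \eqref{eq:A}. For $j$ in a set of nonnegative integers, let $k_j\ge s+j$ and let $D_j\subset\R^d$ satisfy $|D_j|\le e^{2k_j}$.
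There is an estimator $\hat\mu$ such that, for every $\mu$ and every adversary, with probability at least $1-\delta$,
\[
|\ip h{\hat\mu-\mu}|\le C\psi(k_j)\Lt h\qquad\text{for all $j$ and all }h\in D_j.
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
For every $s\ge1$ there are numbers $k_j\ge s+j$ and sets $D_j\subset\R^d$ with $|D_j|\le e^{2k_j}$, $j\ge0$, with the following property.
If $|\ip hx|\le\psi(k_j)\Lt h$ for all $j$ and $h\in D_j$, then $\LT x\lesssim\Gamma+\Delta\psi(s)$.
\end{lemma}

Both are proved in Appendix~\ref{app:ub}. Together they give the upper bound in Theorem~\ref{thm:main}.

\subsection{Lower Bound}

Let $\varphi_u$ be the density of $\cN(u,I_d)$, and let $q_u$ be the probability density proportional to $\max(\varphi_0,\varphi_u)$.
Its normalizing constant is $1+\mathsf{TV}(\varphi_0,\varphi_u)\le1+\Lt u$. Therefore
\begin{equation}\label{eq:mask}
q_u\ge(1-\lambda)\max(\varphi_0,\varphi_u)\qquad\text{whenever }\Lt u\le\lambda\le1.
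\end{equation}
We apply this one sample at a time, with a shift that depends on the earlier samples.

\begin{definition}[Hidden shift]
Let $\eta_1,\dots,\eta_n$ be i.i.d.\ $\cN(0,I_d)$ and let $\omega$ be an independent random seed.
A bounded random vector $U=U(\omega,\eta)$ is a \emph{hidden shift} if there are $U_1,\dots,U_n$ such that
\begin{enumerate}
\item[(i)] $U_i$ is a function of $(\omega,\eta_1,\dots,\eta_{i-1})$, and $\Lt{U_i}\le\lambda_i$ almost surely;
\item[(ii)] the vectors $W_i=\eta_i+U_i-U$, $1\le i\le n$, are i.i.d.\ $\cN(0,I_d)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduction}
If $U$ is a hidden shift and $\sqrt{L(\bl,T,\delta)}<r$, then $\Pr[\LT U>2r]\le2\delta$.
\end{lemma}

\begin{proof}
Draw independent flags $B_i'\sim\mathsf{Bern}(\lambda_i)$, independently of $(\omega,\eta)$. Using fresh randomness, do the following for each $i$.
If $B_i'=0$, put $Y_i=\eta_i+U_i$. Otherwise draw $Y_i$ from the density $(q_{U_i}-(1-\lambda_i)\varphi_{U_i})/\lambda_i$.
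Next put $B_i=0$ with probability $(1-\lambda_i)\varphi_0(Y_i)/q_{U_i}(Y_i)$, and $B_i=1$ otherwise. Both steps are legitimate by \eqref{eq:mask}.
Finally let $\xi_i=Y_i$ if $B_i=0$, and let $\xi_i$ be a fresh standard Gaussian vector otherwise.

Condition on $\omega$ and on all variables with index less than $i$. By (i), $U_i$ is then fixed and $Y_i$ has density $q_{U_i}$.
So $(\xi_i,B_i)$ has conditional law $\cN(0,I_d)\otimes\mathsf{Bern}(\lambda_i)$, and $(\xi,B)$ has the product law required in Definition~\ref{def:model}.
Thus $\bm Y$ is a $\bl$-contaminated sample from $\cN(0,I_d)$: the adversary draws it from its conditional law given $(\xi,B)$.
The dataset $\bm Y-U=(Y_i-U)_i$ is also such a sample. Indeed, $W$ is i.i.d.\ Gaussian by (ii), it is independent of $B'$, and $Y_i-U=W_i$ when $B_i'=0$.

Let $M$ have error at most $r$ with probability at least $1-\delta$, and draw $\mu\sim\cN(0,\tau^2I_d)$ independently of everything else. Then
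\[
\Pr[\LT{M(\bm Y+\mu)-\mu}>r]\le\delta,\qquad \Pr[\LT{M(\bm Y-U+\mu)-\mu}>r]\le\delta .
\]
The laws of $(\bm Y,U,\mu)$ and $(\bm Y,U,\mu+U)$ are within $\E\Lt U/\tau$ in total variation.
The second inequality therefore gives $\Pr[\LT{M(\bm Y+\mu)-\mu-U}>r]\le\delta+\E\Lt U/\tau$.
Apply the triangle inequality and let $\tau\to\infty$.
\end{proof}

The next proposition is the core of the paper. It is proved in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:shift}
For all $\bl$ and $T$ there is a hidden shift with $\E\LT U\ge c\Gamma-C\Delta\psi(1)$.
\end{proposition}

\subsection{Proving Minimax Optimality}

We now prove the lower bound in Theorem~\ref{thm:main}.

\paragraph{The confidence term.}
Take $v_0\in T$ with $\Lt{v_0}=\Delta/2$, and let $u$ be parallel to $v_0$ with $\Lt u=\psi(s)/4$. Then $\LT u\ge\Delta\psi(s)/8$.
By \eqref{eq:budget} and \eqref{eq:mask}, under either of the means $0$ and $u$ the adversary can make the samples with $i\ge2s/f(s)$ i.i.d.\ with density $q_u$. It leaves the others unchanged.
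The two resulting laws have KL divergence at most $s/16$.
By the Bretagnolle--Huber inequality, every test errs under one of them with probability at least $\frac14e^{-s/16}$, which exceeds $\delta$ because $s\ge\log5$. Hence
\begin{equation}\label{eq:twopoint}
\sqrt{L(\bl,T,\delta)}\ge\Delta\psi(s)/16\ge\Delta\psi(1)/16 .
\end{equation}

\paragraph{The term $\Gamma$ at a small constant $\delta_0$.}
We claim that, for a universal $\delta_0\in(0,1/5]$ and all $\bl$ and $T$,
\begin{equation}\label{eq:delta0}
L(\bl,T,\delta_0)\gtrsim\Gamma(\bl,T)^2.
\end{equation}
By \eqref{eq:twopoint} we may assume that $\Gamma$ exceeds a large constant multiple of $\Delta\psi(1)$. Proposition~\ref{prop:shift} then gives a hidden shift with $\E\LT U\gtrsim\Gamma$.

To bound its second moment, fix $k$ and let $m$ attain the minimum in \eqref{eq:f}. Averaging (ii) over $i\le m$ gives
$U=\frac1m\sum_{i\le m}(U_i+\eta_i-W_i)$.
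So, for a unit vector $h$, with probability at least $1-4e^{-8k}$,
\[
|\ip hU|\le\lambda_m+8\sqrt{k/m}\le9\psi(k).
\]
Apply Lemma~\ref{lem:chain} with any parameter $s'\ge1$ and take a union bound.
With probability at least $1-5e^{-6s'}$ we get $\LT U\lesssim\Gamma+\Delta\psi(s')\lesssim\sqrt{s'}\,\Gamma$.
Hence $\E\LT U^2\lesssim\Gamma^2$.
The Paley--Zygmund inequality gives $\Pr[\LT U>c\Gamma]>2\delta_0$ for universal $c,\delta_0>0$, and Lemma~\ref{lem:reduction} gives \eqref{eq:delta0}.

\paragraph{From $\delta_0$ to $1/5$.}
Suppose that $M$ has error at most $r$ with probability at least $4/5$ under $\bl$.
Let $\bl^Q$ consist of $Q$ copies of $\bl$, and run $M$ on each of the $Q$ blocks. Say that a block fails if its error exceeds $r$.

Fix $\mu$ and an adversary for $\bl^Q$. Let $F_l$ be the event that block $l$ has positive conditional probability of failing, given its own clean samples and flags.
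The events $F_l$ are independent, and almost surely block $l$ fails only on $F_l$.
Moreover $\Pr[F_l]\le1/5$. Indeed, on $F_l$ an adversary for $\bl$ can draw the block from its conditional law given its clean samples, its flags and failure.

By Hoeffding's inequality, for a universal $Q$, fewer than half of the blocks fail with probability at least $1-\delta_0$.
In that case some block estimate is within $2r$ of more than half of the block estimates, and any such estimate has error at most $3r$.
Thus $L(\bl^Q,T,\delta_0)\le9r^2$.
Since $f(\bl^Q,k)\ge f(\bl,k)/Q$, applying \eqref{eq:delta0} to $\bl^Q$ gives $r\gtrsim\Gamma(\bl,T)$.
As $L$ is nonincreasing in $\delta$, this and \eqref{eq:twopoint} prove Theorem~\ref{thm:main}. \qed

\section{Anisotropic Gaussians and Symmetric Norms}\label{sec:explicit}

The rate can be evaluated in the two most common families of examples. The proofs are in Appendix~\ref{app:explicit}.

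\begin{corollary}[Anisotropic Gaussians]\label{cor:aniso}
Let $\Sigma$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$, and put $\sigma_{d+1}=0$.
Under \eqref{eq:A}, the minimax squared Euclidean error for $\cN(\mu,\Sigma)$ is
\[
L\big(\bl,\Sigma^{1/2}\Ball(0,1),\delta\big)\simeq\sum_{j=1}^d(\sigma_j^2-\sigma_{j+1}^2)\,f(j+s).
\]
In particular, it is of order $f(d+s)$ when $\Sigma=I_d$.
\end{corollary}

When every $\lambda_i=\epsilon$, the sum equals $(\operatorname{tr}\Sigma+s\sigma_1^2)/n+\epsilon^2\sigma_1^2$, in agreement with \cite{MZ}.

A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.
Let $x^*$ be the nonincreasing rearrangement of $(|x_i|)$. Put $\kappa_j=j\log(ed/j)$, $g_j=f(\kappa_j+s)$ for $1\le j\le d$, $g_0=0$, and
\[
\mathcal K=\Big\{x\in\R^d:\ \sum_{i\le j}(x_i^*)^2\le g_j\ \text{ for } 1\le j\le d\Big\}.
\]

\begin{corollary}[Symmetric Norms]\label{cor:sym}
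Assume \eqref{eq:A} and $\Sigma=I_d$. For every symmetric norm $\|\cdot\|$, the minimax squared error is of order $\max_{x\in\mathcal K}\|x\|^2$.
One estimator attains this rate for all symmetric norms simultaneously.
For the $\ell_p$ norm the rate is
\[
d^{2/p-1}f(d+s)\quad(1\le p\le2),\qquad\quad \big\|(g_j-g_{j-1})_{j=1}^d\big\|_{p/2}\quad(2\le p\le\infty).
\]
For $p=\infty$ this equals $f(\log(ed/\delta))$.
\end{corollary}

\section{Thresholding and Reweighting}\label{sec:equi}

Let $w=\E\LT G$ for $G\sim\cN(0,I_d)$, and let $d_T=w^2/\Delta^2$, so that $1/(2\pi)\le d_T\le d/4$.
When every $\lambda_i=t$, the majorizing measure theorem \cite{Tal92} gives $\Gamma\simeq w/\sqrt n+t\Delta$.
Choosing the best single threshold and then applying the homogeneous rate therefore leads, at constant confidence, to the benchmark
\[
L_{\mathsf{thr}}(\bl,T)=\min_{t\in[0,1]}\Big(\frac{w^2}{N(t)}+t^2\Delta^2\Big)=\Delta^2f(d_T).
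\]

Call $M$ \emph{equivariant} if $M(RZ_1,\dots,RZ_n)=RM(\bm Z)$ for every Euclidean isometry $R$ of the whitened space.
Such an estimator may use $\bl$ in any way.
The class contains the weighted Tukey median of \cite{CLC} for every deterministic choice of weights, with ties broken by taking the centroid of the deepest region.

\begin{theorem}[Equivariant Estimators]\label{thm:equi}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\bl$ and $T$ there is an adversary against which every equivariant estimator has squared error at least $cL_{\mathsf{thr}}(\bl,T)$ with probability at least $1/4$.
\item[(b)] For all $\bl$ and $T$, $L_{\mathsf{thr}}(\bl,T)\lesssim\sqrt d\,L(\bl,T,1/5)$.
\item[(c)] For every $d$ there are an ellipsoid $T$ and rates $\bl$, with $f(\bl,d)$ arbitrarily small, such that $L_{\mathsf{thr}}(\bl,T)\gtrsim\sqrt d\,L(\bl,T,1/5)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:equi}.

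\section{Discussion and Future Work}\label{sec:disc}

Our lower bound uses the freedom, granted by Definition~\ref{def:model}, to choose outliers after seeing the clean samples.
The weaker lower bound of \cite{CLC} also holds without that freedom. In the restricted model our upper bounds remain valid, but we do not claim that they are tight.
This distinction reconciles Corollary~\ref{cor:aniso} with the dimension-free rates of semi-verified learning \cite{CSV}, which led \cite{CLC} to expect that $f(\bl,d)$ is not always tight. Those rates require the verified samples to be independent of the untrusted data.

Our estimator uses the covariance and solves a linear program that may have exponentially many constraints. It would be useful to remove either requirement.
We also leave open the exact rate when \eqref{eq:A} fails, and the analogue of Theorem~\ref{thm:main} for linear regression.

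\appendix

\section{Mean Estimation in General Norms: Proofs}

\subsection{Upper Bound}\label{app:ub}

\begin{proof}[Proof of Lemma~\ref{lem:dir}]
Let $N=N(1/4)$ and $k_*=d+s$. By Hoeffding's inequality and \eqref{eq:A}, the event $E=\{\sum_{i\le N}B_i\le N/3\}$ fails with probability at most $e^{-N/72}\le\delta^2$.

For $s\le k\le k_*$, let $m=m(k)$ attain the minimum in \eqref{eq:f} if $\psi(k)\le1/7$, and let $m=N$ otherwise.
Let $\mathrm{med}_k(h)$ be the lower median of $\ip h{Z_1},\dots,\ip h{Z_m}$. We claim that, for a universal $C_0$,
\begin{equation}\label{eq:med}
\Pr\big[E\text{ and }|\mathrm{med}_k(h)-\ip h\mu|>C_0\psi(k)\Lt h\big]\le2e^{-8k}.
\end{equation}
We may take $\Lt h=1$.

Suppose first that $\psi(k)\le1/7$. Put $x=3(\lambda_m+2\sqrt{k/m})\le7\psi(k)\le1$.
The events $\{B_i=1\text{ or }\ip h{X_i-\mu}>x\}$, $i\le m$, are independent. Each has probability at most $\lambda_m+\frac12-\frac x3=\frac12-2\sqrt{k/m}$.
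If the median exceeds $\ip h\mu+x$, at least $m/2$ of them occur, which has probability at most $e^{-8k}$. The lower tail is the same.

Suppose next that $\psi(k)>1/7$, and let $x$ be the absolute error of the median.
On $E$, at least $N/6$ unflagged indices $i\le N$ satisfy $|\ip h{X_i-\mu}|\ge x$. By Gaussian concentration, outside an event of probability $e^{-8k}$,
\[
x\le\Big(\frac6N\sum_{i\le N}\ip h{X_i-\mu}^2\Big)^{1/2}\le\sqrt6\,\big(1+4\sqrt{k/N}\big).
\]
If $N\ge n/2$, then $k/N\le2f(k)$. Otherwise \eqref{eq:A} gives $N\ge d/2$, and so $k/N\le3$.
Since $1<7\psi(k)$, we get $x\lesssim\psi(k)$ in both cases. This proves \eqref{eq:med}.

Let $D_*$ be a $1/2$-net of the unit sphere with $|D_*|\le5^d\le e^{2k_*}$. Consider the finitely many constraints
\[
|\ip hx-\mathrm{med}_k(h)|\le C_0\psi(k)\Lt h,\qquad h\in D,
\]
where $(D,k)$ is either $(D_*,k_*)$ or a pair $(D_j,k_j)$ with $k_j\le k_*$.
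Let $\hat\mu$ be the feasible point $x$ of least Euclidean norm, or $0$ if there is none.
By \eqref{eq:med}, $\mu$ is infeasible with probability at most $\delta^2+2e^{-6k_*}+2\sum_{j\ge0}e^{-6(s+j)}\le\delta$.
When $\mu$ is feasible, the triangle inequality gives the assertion for $k_j\le k_*$.
It also gives $\Lt{\hat\mu-\mu}\le4C_0\psi(k_*)$, which implies the assertion for $k_j>k_*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Define $k_j$ by $\psi(k_j)=2^j\psi(s)$. Then $k_j\ge4^js\ge s+j$.
Choose $\pi$ for which the supremum in \eqref{eq:Gamma} is at most $\Gamma+\Delta\psi(s)$, and put
\[
\rho_j(v)=\min\{r\ge0:\pi(\Ball(v,r))\ge e^{-k_j}\},\qquad e_j(v)=\rho_j(v)+4^{-j}\Delta .
\]
These functions are $1$-Lipschitz, and $\rho_j\le\Delta$ on $T$.
If $r<\rho_j(v)$, then $\log(1/\pi(\Ball(v,r)))>k_j$. Summing a geometric series, for $v\in T$,
\[
\sum_j\psi(k_j)\rho_j(v)=\int_0^\Delta\sum_{j:\rho_j(v)>r}\psi(k_j)\,dr\le2\int_0^\Delta\psi\Big(\log\frac1{\pi(\Ball(v,r))}\Big)dr .
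\]
Hence $\sum_j\psi(k_j)e_j(v)\lesssim\Gamma+\Delta\psi(s)$.

For each $j$, choose $v_1,v_2,\dots$ in turn, where $v_i$ minimizes $e_j$ on the compact set
$\{v\in T:\Lt{v-v_l}\ge2e_j(v)\text{ for all }l<i\}$.
For $l<i$ we have $e_j(v_l)\le e_j(v_i)$, so $\Lt{v_i-v_l}>\rho_j(v_i)+\rho_j(v_l)$.
The balls $\Ball(v_i,\rho_j(v_i))$ are thus disjoint, and the process stops after at most $e^{k_j}$ points.
Every $v\in T$ then has a chosen point $p_j(v)$ within distance $2e_j(v)$. In particular $p_j(v)\to v$.

Put $p_{-1}=0$ and $D_j=\{p_j(v)-p_{j-1}(v):v\in T\}$. Then $|D_j|\le e^{2k_j}$, and for $x$ as in the lemma and $v\in T$,
\[
\ip vx\le\Delta\psi(s)+\sum_{j\ge1}2\psi(k_j)\big(e_j(v)+e_{j-1}(v)\big)\lesssim\Gamma+\Delta\psi(s).\qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{app:lb}

We first describe one step of the adversary, then the tree on which it walks, and finally the walk.

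\begin{lemma}[One step]\label{lem:coupling}
There are universal $c_1,C_1>0$ with the following property.
Let $x_1,\dots,x_b\in\R^d$, $b\ge2$, have pairwise distances in $[a,4a]$, where $a>0$.
Then there are standard Gaussian vectors $G,G'$ and a random index $J$ such that $G'$ is independent of $J$ and
\[
\Lt{G-G'}\le C_1\sqrt{\log b}\quad\text{a.s.},\qquad \E\ip{G-G'}{x_J}\ge c_1a\sqrt{\log b}.
\]
\end{lemma}

\begin{proof}
Sudakov's inequality gives $\E\max_i\ip G{x_i}\ge2c_1a\sqrt{\log b}$ for a universal $c_1$.
Put $\beta=\sqrt{\log b}/(c_1a)$. Given $G=y$, let $J=i$ with probability $p_i(y)=e^{\beta\ip y{x_i}}/\sum_le^{\beta\ip y{x_l}}$.
Since the entropy of $p(y)$ is at most $\log b$,
\[
\sum_ip_i(y)\ip y{x_i}\ge\max_i\ip y{x_i}-\frac{\log b}\beta .
\]
Thus $\E\ip G{x_J}\ge c_1a\sqrt{\log b}$.

The law $\nu_i$ of $G$ given $J=i$ has density proportional to $p_i\varphi_0$, and
\[
\Lt{\nabla\log p_i}=\beta\Big\|x_i-\sum_lp_lx_l\Big\|_2\le4a\beta .
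\]
Consequently $\nu_i$ has a coupling with $\cN(0,I_d)$ at distance at most $4a\beta$ almost surely \cite[Corollary~2.4]{KMP}. We recall the argument.
Drive the diffusions
\[
dY_t=(\nabla\log p_i(Y_t)-Y_t)\,dt+\sqrt2\,d\mathcal W_t,\qquad dY'_t=-Y'_t\,dt+\sqrt2\,d\mathcal W_t
\]
by the same Brownian motion. Both drifts are Lipschitz. Start the diffusions from their stationary laws, $\nu_i$ and $\cN(0,I_d)$.
Subtracting the equations gives $\Lt{Y_t-Y_t'}\le e^{-t}\Lt{Y_0-Y_0'}+4a\beta$, so any weak limit point of $(Y_t,Y_t')$ is the required coupling.

Given $J=i$, let $(G,G')$ follow this coupling, and put $C_1=4/c_1$.
Then $G'$ is standard Gaussian given each value of $J$. So it is independent of $J$, and $\E\ip{G'}{x_J}=0$.
\end{proof}

Fix a universal integer $q$ such that $\theta=2^{-q}\le\min\{1/6,\,c_1/(2C_1)\}$.

\begin{definition}[Separated tree]
A \emph{separated tree} is a finite rooted tree whose leaves are labelled by points of $T$.
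Each internal node $z$ has $b_z\ge2$ children, a scale $a_z>0$, and points $x_{z,1},\dots,x_{z,b_z}$ with pairwise distances in $[a_z,4a_z]$.
All labels in the subtree of the $i$-th child must lie in $\Ball(x_{z,i},\theta a_z)$.

Put $k_z=\log b_z$. The \emph{value} of the tree is the minimum, over root-to-leaf paths, of the sum of $a_z\psi(k_z)$ over the internal nodes on the path. A single leaf has value $0$.
The tree is \emph{doubling} if $\psi(k_y)\ge2\psi(k_z)$ whenever $y$ is an internal child of $z$.
\end{definition}

\begin{lemma}\label{lem:tree}
There is a doubling separated tree of value at least $c\Gamma-C\Delta\psi(1)$.
\end{lemma}

\begin{proof}
For nonempty $A\subseteq T$, let $F(A)$ be the supremum of the values of separated trees with labels in $A$.
We first show that $\Gamma\lesssim F(T)+\Delta\psi(1)$, for which we may assume $F(T)<\infty$.

\emph{Partitioning.}
Let $r_j=2^{-j}\Delta$. We build nested finite partitions of $T$, starting from $\{T\}$, whose level-$j$ cells have diameter at most $2r_j$.
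Given a level-$j$ cell $A$, put $a=r_{j+1}$ and $R_1=A$. While $R_i\neq\emptyset$, choose $x_i\in R_i$ with
\[
F(A\cap\Ball(x_i,\theta a))\ge\sup_{x\in R_i}F(A\cap\Ball(x,\theta a))-a\psi(1).
\]
Let the $i$-th subcell be $R_i\cap\Ball(x_i,a)$, and put $R_{i+1}=R_i\setminus\Ball(x_i,a)$.
The points $x_i$ have pairwise distances in $(a,4a]$, so the process ends.

Let $A_j(v)$ be the level-$j$ cell containing $v$, and let $i_j(v)$ be the index of its subcell containing $v$.
Take $A=A_j(v)$ above. Then $v\in R_l$ for all $l\le i_j(v)$. Also $A_{j+q+2}(v)\subseteq A\cap\Ball(v,\theta a)$, because $2r_{j+q+2}=\theta a$.
If $i_j(v)\ge2$, we can join nearly optimal trees in the sets $A\cap\Ball(x_l,\theta a)$, $l\le i_j(v)$, under a new root of scale $a$. This gives
\[
F(A_j(v))\ge r_{j+1}\big(\psi(\log i_j(v))-\psi(1)\big)+F(A_{j+q+2}(v)).
\]
If $i_j(v)=1$, the same inequality follows from the monotonicity of $F$ and $\psi$. Summing over $j$,
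\begin{equation}\label{eq:telescope}
\sum_{j\ge0}r_{j+1}\psi(\log i_j(v))\le(q+2)F(T)+\Delta\psi(1).
\end{equation}

\emph{The measure.}
For each $j\ge1$ and each level-$j$ cell, place mass $\prod_{l<j}(2i_l(v))^{-2}$ at one point $v$ of the cell.
The product is constant on the cell, and the total mass at level $j$ is at most $2^{-j}$. Add mass to obtain a probability measure $\pi$ on $T$.
For every $v\in T$ and $j\ge1$,
\[
\log\frac1{\pi(\Ball(v,2r_j))}\le\sum_{l<j}2(1+\log i_l(v)).
\]
Split the integral in \eqref{eq:Gamma} at the radii $2r_j$. By subadditivity of $\psi$, it is at most
\[
\sum_{j\ge1}4r_j\sum_{l<j}\big(\psi(1)+\psi(\log i_l(v))\big)=4\sum_{l\ge0}r_l\big(\psi(1)+\psi(\log i_l(v))\big).
\]
With \eqref{eq:telescope}, this proves $\Gamma\lesssim F(T)+\Delta\psi(1)$.

\emph{Pruning.}
It remains to turn any separated tree into a doubling one while keeping a third of its value.
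If $y$ is an internal child of $z$, two labels below distinct children of $y$ are at distance at least $(1-2\theta)a_y$ and at most $2\theta a_z$. Hence $a_y\le a_z/2$.

Keep the root and proceed downwards. If a kept node $z$ has an internal child $y$ with $\psi(k_y)<2\psi(k_z)$, replace the subtree of $y$ by the subtree of the first child of $y$.
Repeat until $z$ has no such child, and then keep its children.
The result is a doubling separated tree, and each of its paths is a subsequence of an original path.
On that original path, the deleted nodes that directly follow a kept node $z$ contribute at most $2\psi(k_z)(a_z/2+a_z/4+\cdots)=2a_z\psi(k_z)$.
So the value falls by a factor of at most $3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Take the tree of Lemma~\ref{lem:tree}. Put $K=\max(3,16C_1^2)$ and $m_z=\lceil Kk_z/f(k_z)\rceil$ for each internal node $z$.
Since $k_z\ge\log2$, we have $k_z/f(k_z)\ge1/3$, and therefore
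\begin{equation}\label{eq:mz}
\frac{\psi(k_z)}{\sqrt{2K}}\le\sqrt{\frac{k_z}{m_z}}\le\frac{\psi(k_z)}{\sqrt K}.
\end{equation}
Along each path $k_z$ increases, so $m_z$ is nondecreasing.
If some $m_z$ exceeds $n$, append enough independent standard Gaussian vectors $\eta_{n+1},\eta_{n+2},\dots$, and regard them as part of the seed $\omega$.

\emph{The walk.}
Start at the root with the array $W=\eta$. At an internal node $z$, do the following.
\begin{enumerate}
\item Put $G=m_z^{-1/2}\sum_{i\le m_z}W_i$.
\item Using fresh randomness from $\omega$, draw $(G',J)$ from its conditional law given $G$ in Lemma~\ref{lem:coupling}, applied to the points $x_{z,i}$.
\item Put $u_z=(G-G')/\sqrt{m_z}$, subtract $u_z$ from each of $W_1,\dots,W_{m_z}$, and move to child $J$.
\end{enumerate}
Let $V\in T$ be the label of the leaf reached. With sums over visited internal nodes, define
\[
U=\sum_zu_z,\qquad U_i=\sum_{z:\,m_z<i}u_z .
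\]
The final array satisfies $W_i=\eta_i-(U-U_i)$.

\emph{Property (ii).}
We claim that, conditionally on reaching any given node, the current array is i.i.d.\ standard Gaussian.
This holds at the root. Suppose it holds at $z$, and condition on reaching $z$.
Let $H$ consist of the centered vectors $W_i-G/\sqrt{m_z}$, $i\le m_z$, and the vectors $W_i$, $i>m_z$.
Then $G$ is standard Gaussian and independent of $H$. So $(G,G',J)$ has the law in Lemma~\ref{lem:coupling} and is independent of $H$.
Step 3 leaves $H$ unchanged and replaces $G$ by $G'$.
Given $J$, the pair $(G',H)$ has the law that $(G,H)$ had before conditioning on $J$.
This proves the claim at each child of $z$. Averaging over the leaves gives (ii).

\emph{Property (i).}
The visited nodes with $m_z<i$ form an initial segment of the walk, and this segment reads only $\eta_1,\dots,\eta_{i-1}$ and $\omega$. So $U_i$ is a function of these variables.
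By Lemma~\ref{lem:coupling} and \eqref{eq:mz}, $\Lt{u_z}\le C_1\psi(k_z)/\sqrt K$. In particular $U$ is bounded.
If the segment is empty, then $U_i=0$. Otherwise let $y$ be its last node. Since $i>m_y\ge2k_y/f(k_y)$, the doubling property and \eqref{eq:budget} give
\[
\Lt{U_i}\le\frac{2C_1\psi(k_y)}{\sqrt K}\le\frac{\psi(k_y)}2\le\lambda_i .
\]

\emph{The size of $U$.}
If the walk visits $z$ and chooses child $J$, then $\Lt{V-x_{z,J}}\le\theta a_z$. By Lemma~\ref{lem:coupling}, the choice of $\theta$ and \eqref{eq:mz},
\[
\E\big[\ip{u_z}V\mid z\text{ is visited}\big]\ge(c_1-\theta C_1)\,a_z\sqrt{\frac{k_z}{m_z}}\ge\frac{c_1}{2\sqrt{2K}}\,a_z\psi(k_z).
\]
Multiply by the probability of visiting $z$ and sum over $z$. This gives
\[
\E\LT U\ge\E\ip UV\gtrsim\E\sum_{z\text{ visited}}a_z\psi(k_z),
\]
and the last sum is always at least the value of the tree.
\end{proof}

\section{Anisotropic Gaussians and Symmetric Norms: Proofs}\label{app:explicit}

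Both lower bounds follow from Theorem~\ref{thm:main} and the next lemma.

\begin{lemma}\label{lem:test}
Let $V$ be a random point of $T$. Let $k_l\ge1$ and $a_l\in[0,\Delta]$ be finite sequences with $\psi(k_{l+1}+s)\ge2\psi(k_l+s)$ and
$\sup_x\Pr[\Lt{V-x}<a_l/4]\le e^{-k_l/11}$.
Then $\sum_la_l\psi(k_l+s)\lesssim\Gamma+\Delta\psi(s)$.
\end{lemma}

\begin{proof}
Fix $\pi$ and $0<r<a_l/4$. By Fubini's theorem, $\E\,\pi(\Ball(V,r))\le e^{-k_l/11}$.
By Markov's inequality, $\log(1/\pi(\Ball(V,r)))\ge k_l/22$ with probability at least $1-e^{-1/22}$.
Using subadditivity and the geometric growth of $\psi(k_l+s)$, we get, for every $r>0$,
\[
\sum_{l:\,a_l>4r}\psi(k_l+s)\lesssim\E\,\psi\Big(\log\frac1{\pi(\Ball(V,r))}\Big)+\psi(s).
\]
Integrate over $r\in(0,\Delta)$ and take the infimum over $\pi$.
\end{proof}

\subsection{Anisotropic Gaussians}

Work in an eigenbasis of $\Sigma$, so that $\LT x^2=\sum_j\sigma_j^2x_j^2$.

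\paragraph{Upper bound.}
For $1\le j\le d$, let $D_j$ be a $1/2$-net, of size at most $5^j$, of the unit sphere in the first $j$ coordinates. Apply Lemma~\ref{lem:dir} with $k_j=j+s$.
With probability at least $1-\delta$, the error $x=\hat\mu-\mu$ satisfies $\sum_{i\le j}x_i^2\lesssim f(j+s)$ for all $j$.
The bound follows from $\LT x^2=\sum_j(\sigma_j^2-\sigma_{j+1}^2)\sum_{i\le j}x_i^2$.

\paragraph{Lower bound.}
Put $j_{-1}=0$ and $j_0=1$. For $l\ge0$, let $j_{l+1}$ be the least $j\le d$ with $f(j+s)\ge4f(j_l+s)$, for as long as one exists. Then $j_{l+1}\ge4j_l$, and
\[
\sum_j(\sigma_j^2-\sigma_{j+1}^2)f(j+s)\le4S^2,\qquad\text{where } S^2=\sum_{l\ge0}\sigma_{j_l}^2f(j_l+s).
\]
Let $a_l=\sigma_{j_l}^2\psi(j_l+s)/S\le\sigma_{j_l}$ and $n_l=j_l-j_{l-1}\ge3j_l/4$.
Let $V$ have independent uniform signs, with $|V_j|=a_l/\sqrt{n_l}$ for $j_{l-1}<j\le j_l$, and with all remaining coordinates zero.
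Then $V\in T$, because $\sum_jV_j^2/\sigma_j^2\le\sum_la_l^2/\sigma_{j_l}^2=1$.

If $\Lt{V-x}<a_l/4$, then $V_jx_j\le0$ for at most $n_l/4$ coordinates of block $l$.
By Hoeffding's inequality this has probability at most $e^{-n_l/8}\le e^{-j_l/11}$.
Lemma~\ref{lem:test} with $k_l=j_l$ gives $S=\sum_la_l\psi(j_l+s)\lesssim\Gamma+\Delta\psi(s)$. This proves Corollary~\ref{cor:aniso}. \qed

\subsection{Symmetric Norms}

Here $T$ is the dual unit ball, which is invariant under signed permutations.

\paragraph{Upper bound.}
Let $D_j$ be a union of $1/2$-nets of the unit spheres of all $j$-dimensional coordinate subspaces, with $|D_j|\le\binom dj5^j\le e^{3\kappa_j}$.
Lemma~\ref{lem:dir} with $k_j=2\kappa_j+s$ gives $\hat\mu-\mu\in C\mathcal K$ with probability at least $1-\delta$. This estimator does not depend on the norm.

\paragraph{Lower bound.}
Let $x$ maximize $\|x\|$ on $\mathcal K$, and let $v\in T$ satisfy $\ip vx=\|x\|$. We may take both vectors nonnegative and nonincreasing.
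Put $j_0=1$, and let $j_{l+1}$ be the least $j\le d$ with $g_j\ge4g_{j_l}$, for as long as one exists. Put $a_l=(\sum_{i\ge j_l}v_i^2)^{1/2}$.
The Cauchy--Schwarz inequality on the blocks $[j_l,j_{l+1})$, the last of which ends at $d$, gives
\[
\|x\|\le2\sum_la_l\psi(\kappa_{j_l}+s).
\]
Let $V$ be a uniformly random signed permutation of $v$. It suffices to verify the small-ball condition of Lemma~\ref{lem:test} with $k_l=\kappa_{j_l}$.

Fix $l$ with $a_l>0$ and write $j=j_l$. Clipping each coordinate to $[-v_j,v_j]$ is $1$-Lipschitz and commutes with signed permutations.
The clipped vector $\bar v$ satisfies $\Lt{\bar v}\ge\max(a_l,\sqrt j\,v_j)$. So $y=\bar v/\Lt{\bar v}$ has entries in $[0,j^{-1/2}]$.
Suppose that two independent copies of $V$ are both at distance less than $a_l/4$ from a given point. Then the corresponding signed permutations $Y,Y'$ of $y$ satisfy $\Lt{Y-Y'}<1/2$, that is, $\ip Y{Y'}>7/8$.

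For a uniform permutation $\tau$, the variables $y_{\tau(i)}$ are negatively associated \cite{JP}.
In particular, the expectation of a product of nonnegative nondecreasing functions of distinct $y_{\tau(i)}$ is at most the product of the expectations. For $t>0$ this gives
\[
\E e^{jt\ip Y{Y'}}=\E\prod_i\cosh(jt\,y_iy_{\tau(i)})\le\prod_i\frac1d\sum_{i'}\cosh(jt\,y_iy_{i'})\le\exp\Big(\frac{j^2}d(\cosh t-1)\Big).
\]
The last step uses $\cosh(\alpha t)-1\le\alpha^2(\cosh t-1)$ for $\alpha=jy_iy_{i'}\in[0,1]$.
Take $t=\frac12\log(ed/j)$. Since $\cosh t-1\le t^2e^t/2$, the exponent is at most $jt^2e^{1-t}/2\le jt/2$.
Hence $\Pr[\ip Y{Y'}>7/8]\le e^{-3jt/8}=e^{-3\kappa_j/16}$.
Taking a square root bounds the small-ball probability by $e^{-3\kappa_j/32}\le e^{-\kappa_j/11}$, as required.

\paragraph{The $\ell_p$ norms.}
The map $j\mapsto f(j\log(ed/j)+s)$ is nonnegative, concave and increasing on $[0,d]$. So the increments $g_j-g_{j-1}$ are nonnegative and nonincreasing.
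A vector $x$ lies in $\mathcal K$ exactly when $(x_i^2)$ is weakly submajorized by these increments.
For $p\ge2$ the $\ell_{p/2}$ norm is monotone in this order, so the maximum is attained at $x_j^2=g_j-g_{j-1}$.
For $p\le2$, H\"older's inequality gives $\|x\|_p^2\le d^{2/p-1}g_d$, with equality at the point of $\mathcal K$ with all $x_j^2=g_d/d$.
This proves Corollary~\ref{cor:sym}. \qed

\section{Thresholding and Reweighting: Proofs}\label{app:equi}

For a standard Gaussian vector $G$ we have
\begin{equation}\label{eq:typical}
\Pr[w/16\le\LT G\le4w]\ge1/2.
\end{equation}
The upper inequality fails with probability at most $1/4$ by Markov's inequality.
If $w\ge2\Delta$, the lower one fails with probability at most $1/4$ by Chebyshev's inequality, since $\operatorname{Var}\LT G\le\Delta^2/4$.
If $w<2\Delta$, the same bound follows from $\LT G\ge|\ip{v_0}G|$, where $v_0\in T$ has length $\Delta/2$.

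\paragraph{Part (a).}
Take $\mu=0$ and $m=\lceil128^2d_T/f(d_T)\rceil$, so that $\sqrt{d_T/m}\simeq\psi(d_T)$.
Let $\bar X$ be the average of $X_1,\dots,X_m$. If $m>n$, the adversary draws the extra samples privately.

Choose $v\in\operatorname{conv}T$, measurably in $\bar X$, with $\Lt v\ge\Delta/8$ and $\ip v{\bar X}\ge\LT{\bar X}/2$.
To do so, let $v_1\in T$ maximize $\ip{v_1}{\bar X}$. Take $v=v_1$ if $\Lt{v_1}\ge\Delta/4$. Otherwise take $v=(v_1\pm v_0)/2$, with the sign for which $\ip{\pm v_0}{\bar X}\ge0$.

Let $R$ be the reflection in the hyperplane $\{x:\ip vx=\ip v{\bar X}\}$, and put $u=R(0)$.
By \eqref{eq:typical}, the event $E=\{w/16\le\sqrt m\,\LT{\bar X}\le4w\}$ has probability at least $1/2$. On $E$,
\[
\Lt u=\frac{2\ip v{\bar X}}{\Lt v}\le64\sqrt{\frac{d_T}m}\le\frac{\psi(d_T)}2 .
\]
The adversary leaves the first $m$ samples unchanged. On $E$, by \eqref{eq:budget} and \eqref{eq:mask}, it can make the others i.i.d.\ with density $q_u$, conditionally on $X_1,\dots,X_m$.

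Condition on a value of $\bar X$ in $E$. The joint law of the first $m$ samples is invariant under $R$, because $R$ is an isometry fixing $\bar X$.
The density $q_u$ is also invariant, because $R$ exchanges $0$ and $u$.
For equivariant $M$, the conditional law of $\ip v{M(\bm Z)}$ is therefore symmetric about $\ip v{\bar X}$.
So, with overall probability at least $1/4$,
\[
\LT{M(\bm Z)}\ge\ip v{\bar X}\ge\frac w{32\sqrt m}\gtrsim\Delta\psi(d_T).
\]

\paragraph{Part (b).}
Write $L=L(\bl,T,1/5)$. By \eqref{eq:twopoint}, $L_{\mathsf{thr}}\lesssim d_T\Delta^2f(1)\lesssim d_TL$.

Next take the sets of Lemma~\ref{lem:chain} with parameter $1$. With probability greater than $1/2$ we have $\Lt G\le4\sqrt d$ and $|\ip hG|\le4\sqrt{k_j}\Lt h$ for all $j$ and $h\in D_j$.
Since $\psi(d)\sqrt{\min(k,d)/d}\le\psi(k)$, the vector $x=\psi(d)G/(4\sqrt d)$ then satisfies the hypothesis of that lemma.
This event meets the one in \eqref{eq:typical}. With the lower bound of Theorem~\ref{thm:main}, we get
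\[
w\psi(d)/\sqrt d\lesssim\Gamma+\Delta\psi(1)\lesssim\sqrt L .
\]
Hence $L_{\mathsf{thr}}\le\Delta^2f(d)\lesssim(d/d_T)L$. Finally, $\min(d_T,d/d_T)\le\sqrt d$.

\paragraph{Part (c).}
Take Euclidean loss and $\Sigma=\operatorname{diag}(1,d^{-1/2},\dots,d^{-1/2})$. Then $\Delta=2$ and $d_T\simeq\operatorname{tr}\Sigma\simeq\sqrt d$.
Let $m$ samples have rate $0$, and let $dm$ samples have rate $\epsilon=d^{1/4}/\sqrt m$.
For large $m$, condition \eqref{eq:A} holds with $s=\log 5$, and $f(d)\le2\sqrt d/m$ is as small as we wish.
By Corollary~\ref{cor:aniso},
\[
L\lesssim f(1+s)+d^{-1/2}f(d+s)\lesssim\frac1m,
\qquad\text{whereas}\qquad
L_{\mathsf{thr}}\ge4\min\Big(\frac{d_T}m,\epsilon^2\Big)\gtrsim\frac{\sqrt d}m .
\]
This completes the proof of Theorem~\ref{thm:equi}. \qed

\end{document}
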